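# Pointwise and Bi-Lipschitz Error Bounds for Local Tangent Space Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huo and Smith bounded the angle between the subspace computed by local tangent space alignment (LTSA) and the subspace of the true coordinates. An angle measures only mean-square error, and their bound contains an eigenvalue that they do not estimate. We bound the error at *every observation* and on *every pairwise difference*. For patches of radius $\tau$ and arbitrary errors of norm at most $\sigma$, the rate is $\tau+\sigma^2/\tau^3$. The constants do not depend on the sample size, the patch size or the ambient dimension. For any design with well-overlapping patches, the pointwise bound holds in intrinsic dimension $d\le4$ and the pairwise bound for $d\le2$, and both are sharp. For random samples from a $C^1$ domain, both bounds hold in every dimension. With one more derivative and suitable patches, they improve to nearly second order.

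*Key words:* manifold learning, local tangent space alignment, entrywise eigenvector bounds, distortion, elliptic regularity

## 1 Introduction

Consider observations $y_j=f(x_j)+\varepsilon_j\in\mathbb R^D$, $1\le j\le n$, where $f$ is an unknown isometric map on a domain in $\mathbb R^d$. LTSA (Zhang and Zha, 2004) estimates the $x_j$ by computing principal components on patches of $k$ points and aligning the results through an eigenvalue problem.

Let $X$ and $Z$ hold the centered true and computed coordinates, and let $\mathcal R(\cdot)$ denote column space. Theorem 3.9 of Huo and Smith (2006) states that

$$\|\tan(\mathcal R(Z),\mathcal R(X))\|_2\le\frac{4C_3\,(\sigma/\tau+C_1\tau/2)\,\|\sum_iS_i\|_\infty}{\ell_{\min}},\tag{1.1}$$

provided the right side tends to zero. Here $\tau$ bounds the patch radii, $\sigma$ the errors and $C_1$ the curvature. The factor $\|\sum_iS_i\|_\infty\ge k$ is the largest number of patches containing one point, and $C_3\ge 8\sqrt D$. Finally, $\ell_{\min}$ is the spectral gap of the ideal alignment matrix, whose size they leave open.

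This result has two limitations.

- For a sample that fills a domain with well-overlapping patches, $\ell_{\min}$ is of order $k\tau^4$ (Appendix A.6). If $C_1>0$, the right side of (1.1) then grows at least like $\tau^{-3}$.
- Even a sharp angle bound allows some points to be badly misplaced, since converting it to a pointwise bound loses a factor $\sqrt n$. It says still less about the relative positions of nearby points.

We address both for the unmodified algorithm. Put

$$\eta=\tau+\sigma^2/\tau^3 .$$

Our main theorem (Theorem 3.5) bounds the angle by $C\eta$. Its principal content is that one affine image $\hat x_j$ of the output satisfies

$$\max_j|\hat x_j-x_j|\le C\eta,\qquad |(\hat x_j-\hat x_l)-(x_j-x_l)|\le C\eta\,(|x_j-x_l|+\tau)\quad\text{for all }j,l.$$

For arbitrary well-overlapping designs we prove the first inequality when $d\le4$ and the second when $d\le2$. Under a balance condition, which random samples satisfy once $k\ge C\log n$, we prove both on $C^1$ domains of every dimension. Points next to the boundary are included, and the domain need not be convex. Theorem 3.6 gives a nearly second-order refinement.

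The alignment matrix behaves like a fourth-order elliptic operator with a free boundary, so no maximum principle is available. We develop a regularity theory for it that is valid down to the scale of one patch.

Section 2 states the problem and Section 3 the results. Section 4 treats random samples and an extremal example. Sections 5 and 6 contain the discussion and conclusion. All proofs are in the Appendix.

## 2 Problem Statement

Fix $\Lambda\ge1$. The letters $C,c$ denote positive constants that depend only on $\Lambda$, the domain $\Omega$, and any exponent named in the statement. The symbols $O(\cdot)$ and $\asymp$ refer to such constants. Balls $B(x,r)$ are open.

### 2.1 Model

**Condition 2.1 (Isometry and Curvature)** *The set $\Omega\subset\mathbb R^d$ is bounded, open and connected, with Lipschitz boundary. The map $f\in C^2(\Omega;\mathbb R^D)$ has Jacobian $J$ with $J^TJ=I_d$, and $|\nabla^2f(x)[a,b]|\le\Lambda|a||b|$.*

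**Condition 2.2 (Bounded Errors)** *For all $j$ we have $x_j\in\Omega$, $y_j=f(x_j)+\varepsilon_j$ and $|\varepsilon_j|\le\sigma$.*

The errors may be adversarial. Our norms are Euclidean. The coordinatewise bounds of Huo and Smith imply ours with a factor of order $\sqrt D$, which in (1.1) is part of $C_3$.

### 2.2 Covering Conditions and Sampling Density

Each index $i$ has a patch $P_i\ni i$ of $k$ indices, usually those of the nearest neighbors of $y_i$. Call an index set $I$ *spread* if

$$\sum_{j\in I}(a\cdot x_j-b)^2\ge k\tau^2|a|^2/\Lambda\qquad\text{for all }a\in\mathbb R^d,\ b\in\mathbb R .$$

**Condition 2.3 (Overlapping Patches)**

1. *Each $P_i$ is spread, and $|x_j-x_i|\le\tau$ for $j\in P_i$. Each ball of radius $\tau$ contains at most $\Lambda k$ sample points.*
2. *Each $x\in\Omega$ has a set $G(x)$ of at least $k/\Lambda$ indices $i$ with $|x_i-x|\le\tau$. If $i\in G(x_j)$, then $j\in P_i$. If $|x-x'|\le\tau/\Lambda$, $i\in G(x)$ and $i'\in G(x')$, then $P_i\cap P_{i'}$ is spread.*

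This local condition takes the place of an assumption on $\ell_{\min}$. It allows bounded $k$ and irregular designs. The next condition is used only where it is mentioned. Let $\omega_d$ be the volume of the unit ball.

**Condition 2.4 (Balance)** *There are a number $\delta\ge\tau+\sigma/\tau$ and a $\Lambda$-Lipschitz function $p:\mathbb R^d\to[1/\Lambda,\Lambda]$ such that $h(x)=(k/(n\omega_dp(x)))^{1/d}\le\tau/2$ and the following hold.*

1. *If $\operatorname{dist}(x_i,\partial\Omega)\ge\tau$, then $P_i$ contains all $j$ with $x_j\in B(x_i,h(x_i)-\delta\tau)$, and only $j$ with $x_j\in B(x_i,h(x_i)+\delta\tau)$.*
2. *If $S$ is the intersection of an axis-parallel box with a ball in $\Omega$ of radius at most $\tau$, then $|\#\{j:x_j\in S\}-n\int_Sp|\le\delta k$.*

### 2.3 LTSA

Let $Y_i$ be the centered matrix with columns $y_j$, $j\in P_i$. Let $\widetilde\Pi_i$ be the orthogonal projector of $\mathbb R^{P_i}$ onto the span of $\mathbf 1$ and the $d$ leading right singular vectors of $Y_i$. With $S_i$ the selection matrix of $P_i$, the alignment matrix is

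$$\widetilde M=\sum_iS_i(I-\widetilde\Pi_i)S_i^T .$$

The columns of $Z\in\mathbb R^{n\times d}$ are eigenvectors for the $d$ smallest eigenvalues of $\widetilde M$ on $\mathbf 1^\perp$, normalized by $Z^TZ=nI_d$. The rows $z_j$ of $Z$ are the output.

## 3 Perturbation Analysis

Throughout this section and its proofs, we assume Conditions 2.1–2.3 and $\eta\le c$. Note that $\tau\le\eta$ and $\sigma/\tau\le\eta/2$.

### 3.1 Local Coordinates

We absorb the tangential part of each error into the parameter by setting

$$w_j=x_j+J(x_j)^T\varepsilon_j .$$

The remaining error is quadratic in the tilt $\tau+\sigma/\tau$ of the estimated tangent plane.

**Lemma 3.1** *There are vectors $e_{ij}$ with $|e_{ij}|\le C\tau^2\eta$ such that the range of $\widetilde\Pi_i$ consists of the vectors $(\ell(w_j+e_{ij}))_{j\in P_i}$, with $\ell$ affine.*

### 3.2 Global Alignment

Write $\ell(w)=(\ell(w_j))_j$, and let $\Pi_i$ project onto the restrictions of these vectors to $P_i$. On $\mathbb R^n$ we use $\langle u,v\rangle=n^{-1}\sum_ju_jv_j$ and its norm $\|\cdot\|$.

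A *field* is a family $F=(F_i)$ with $F_i\in\mathbb R^{P_i}$. For a field and a set $B\subset\mathbb R^d$, put

$$|F_i|^2=\frac1k\sum_{j\in P_i}F_{ij}^2,\qquad \|F\|_B^2=\frac1n\sum_{x_i\in B}|F_i|^2,\qquad F^*(x)^2=\frac1k\sum_{x_i\in B(x,K\tau)}|F_i|^2 .$$

The constant $K=K(\Omega)\ge8$ is fixed in Appendix A.2. For $B=\mathbb R^d$ we write $\|F\|$, with inner product $\langle\cdot,\cdot\rangle$. Define

$$(Ru)_i=\tau^{-2}(I-\Pi_i)S_i^Tu,\qquad(\widetilde Ru)_i=\tau^{-2}(I-\widetilde\Pi_i)S_i^Tu,\qquad H_u=(Ru)^* .$$

Thus $\|\widetilde Ru\|^2=u^T\widetilde Mu/(nk\tau^4)$. The function $H_u$ measures the second derivatives of $u$ in the following sense.

**Lemma 3.2 (Interpolation)** *There is a linear map $u\mapsto U\in C^\infty(\overline\Omega)$ that sends $\ell(w)$ to $\ell$ for affine $\ell$ and has the following properties. Let $x\in\Omega$, and let $T_x$ be the affine Taylor polynomial of $U$ at $x$. Then*

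$$\tau^{m-2}|\nabla^mU|\le C_mH_u(x)\quad\text{on }\Omega\cap B(x,5\tau),\ m\ge2,\tag{3.1}$$

$$\frac1k\sum_{x_j\in B(x,5\tau)}|u_j-T_x(w_j)|^2\le C\tau^4H_u(x)^2.\tag{3.2}$$

Call $v\in\mathbb R^n$ *harmonic in $B$* if $\langle Rv,Rv'\rangle=0$ for every $v'$ such that $(Rv')_i=0$ whenever $x_i\notin B$. Call $\mu_0\in(0,d)$ a *decay exponent* if

$$\|Rv\|^2_{B(x_0,r)}\le C(r/s)^{\mu_0}\|Rv\|^2_{B(x_0,s)}\tag{3.3}$$

whenever $x_0\in\Omega$, $\tau\le r\le s$ and $v$ is harmonic in $B(x_0,s)$.

**Theorem 3.3 (Energy Decay)**

1. *If $d\ge2$, there is a decay exponent $\mu_0(\Omega,\Lambda)>0$.*
2. *Let $0<\mu_0<d$. If $\partial\Omega$ is $C^1$ and Condition 2.4 holds with $\delta\le c$, then $\mu_0$ is a decay exponent.*

We measure concentration by the Morrey norm $\|g\|_\mu^2=\sup_{x\in\mathbb R^d,\,r>0}r^{-\mu}\int_{\Omega\cap B(x,r)}g^2$.

**Theorem 3.4 (Regularity)** *Let $g\ge0$ be bounded, and suppose that $|\langle Ru,Rv\rangle|\le\int_\Omega gH_v$ for all $v$. Then $\|H_u\|_0\le C\|g\|_0$. If $\mu_0$ is a decay exponent and $0\le\mu<\mu_0$, then also*

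$$\|H_u\|_\mu\le C\|g\|_\mu,\qquad H_u(x)\le C\tau^{\mu_0-d}\int_\Omega\frac{g(x')\,dx'}{(\tau+|x-x'|)^{\mu_0}}\quad(x\in\Omega).\tag{3.4}$$

Applying this to the eigenvectors of $\widetilde M$ gives our main result.

**Theorem 3.5 (Main Theorem)** *Assume Conditions 2.1–2.3 and $\eta=\tau+\sigma^2/\tau^3\le c$. Then*

$$\|\tan(\mathcal R(Z),\mathcal R(X))\|_2\le C\eta.\tag{3.5}$$

*Moreover, there is an invertible affine map $A$ such that the points $\hat x_j=Az_j$ have the following properties.*

1. *If $d\le4$, then*
$$\max_j|\hat x_j-x_j|\le C\eta.\tag{3.6}$$
2. *If $d\le2$, then for some $\alpha=\alpha(\Omega,\Lambda)>0$ and all $j,l$,*
$$|(\hat x_j-\hat x_l)-(x_j-x_l)|\le C\big(\eta|x_j-x_l|+\eta\tau^{1+\alpha}+\sigma\big).\tag{3.7}$$
3. *Let $d$ be arbitrary and $0<\alpha<1$. If $\partial\Omega$ is $C^1$ and Condition 2.4 holds with $\delta\le c$, then both (3.6) and (3.7) hold.*

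On balanced patches the leading curvature error is odd and cancels, except near the boundary. The second estimate in (3.4) controls the effect of that boundary layer.

**Theorem 3.6 (Second-Order Bound)** *Let $0<\nu<1$. In the setting of Theorem 3.5(3), suppose also that $\nabla^2f$ is $\Lambda$-Lipschitz and $\sigma\le\tau^2$. Put $\eta_2=\tau^{-\nu}(\tau\delta+\sigma/\tau)$. Then, for all $j,l$,*

$$|\hat x_j-x_j|\le C\eta_2,\qquad|(\hat x_j-\hat x_l)-(x_j-x_l)|\le C\big(\eta_2|x_j-x_l|+\tau^{3-\nu}+\sigma\big).\tag{3.8}$$

The map $A$ can be estimated from the data, in the spirit of the post-processing of Ye, Zha and Li (2007). Regress the $d$ principal component scores of the patch $P_1$ on $(z_j)_{j\in P_1}$, with an intercept. Let $\check x_j$ be the image of $z_j$ under the fitted affine map.

**Corollary 3.7** *Whenever the theorems give (3.7) or (3.8), their pointwise and pairwise bounds also hold for a rigid motion of the points $\check x_j$. In particular, the pairwise bounds apply to $\big||\check x_j-\check x_l|-|x_j-x_l|\big|$.*

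## 4 Examples

### 4.1 Random Samples

**Proposition 4.1** *Assume Conditions 2.1 and 2.2, and $|f(x)-f(x')|\ge|x-x'|/\Lambda$. Let the $x_j$ be independent, with a $\Lambda$-Lipschitz density $p:\Omega\to[1/\Lambda,\Lambda]$. Let $P_i$ index the $k$ observations nearest to $y_i$, including $y_i$. Put*

$$\tau=C_0(k/n)^{1/d},\qquad\delta=C\big(\sqrt{\log n/k}+\tau+\sigma/\tau\big),$$

*where $C_0=C_0(\Omega,\Lambda)$ is large. If $k\ge C\log n$ and $\eta\le c$, then Conditions 2.3 and 2.4 hold with probability at least $1-n^{-2}$, with $\Lambda$ replaced by a constant depending on $\Omega$ and $\Lambda$.*

The patches here are computed from the noisy data, and the errors may depend on the sample.

**Corollary 4.2** *In this setting, let $\partial\Omega$ be $C^1$ and $\nu>0$. In every dimension, the following hold with probability tending to one.*

1. *Let $k=\lceil C\log n\rceil$ and $\sigma\le\tau^2$. Up to a rigid motion, $\max_j|\check x_j-x_j|\le C(\log n/n)^{1/d}$. If $\sigma=0$, then all $\binom n2$ distances satisfy*
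$$\left|\frac{|\check x_j-\check x_l|}{|x_j-x_l|}-1\right|\le Cn^{-1/d+\nu}.$$
2. *Let $\nabla^2f$ be $\Lambda$-Lipschitz, $k=\lceil n^{2/(d+2)}\rceil$ and $\sigma\le\tau^3$. Then the largest pointwise error, and the relative error of every distance exceeding $\tau$, are at most $Cn^{-2/(d+2)+\nu}$.*

### 4.2 A Design That Attains the Bound

**Proposition 4.3** *Let $d\ge1$ and $\Omega=(0,1)^d$. For all $\tau,\sigma$ with $\eta\le c$, there are data and patches satisfying Conditions 2.1–2.3, with $k=3^d$ and $\Lambda=\Lambda(d)$, such that*

$$\|\tan(\mathcal R(Z),\mathcal R(X))\|_2\ge c\eta,\qquad\min_{A\text{ affine}}\max_j|Az_j-x_j|\ge c\eta .$$

*For $d=1$ the patches are nearest-neighbor sets.*

Thus (3.5) and (3.6) are sharp under Conditions 2.1–2.3. So is the coefficient of $|x_j-x_l|$ in (3.7), because a coefficient $o(\eta)$ would give pointwise error $o(\eta)$ after a translation.

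## 5 Discussion

### 5.1 Open Questions

We have not shown that the limits $d\le4$ and $d\le2$ are necessary for unbalanced designs. Fourth-order elliptic equations with rough coefficients can have unbounded solutions when $d\ge5$ (Maz'ya, 1968), which suggests that some limit is needed. Theorem 3.6 is not claimed to be sharp. For random samples, averaging across patches may reduce the term $\tau\delta$.

### 5.2 Relation with Existing Works

The closest results are those of Huo and Smith (2006, 2009) and of Smith, Huo and Zha (2008), who add a rate in a special case. Zhang and Zha (2004) analyze local reconstruction errors, and Lemma 3.1 is an estimate of that type. Ye, Zha and Li (2007), Li, Li and Ye (2007), and Zha and Zhang (2009) study the null space and spectral gap of alignment matrices. We know of no earlier rate for the largest pointwise error or the distortion of LTSA. Goldberg et al. (2008) explain why the normalized output must be corrected by an affine map before distances are compared.

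For graph Laplacians, Calder, García Trillos and Lewicka (2022) use regularity to upgrade mean-square convergence of eigenvectors to uniform and approximate Lipschitz convergence. We share that strategy. Their operator is of second order and generates a random walk, whereas $\widetilde M$ has neither property.

Arias-Castro and Chau (2023) estimate geodesic distances from noiseless data by surface reconstruction. Their relative error is quadratic in the fill distance, which is smaller than what we prove for LTSA. Their embedding result requires a convex domain.

The analytic tools are classical. Theorem 3.3 adapts the hole-filling argument of Widman (1971) and the compactness method of Avellaneda and Lin (1987). The passage from energy decay to pointwise bounds follows Morrey. The new work lies in making these tools apply to the alignment matrix, with noise and up to the boundary.

## 6 Conclusion

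Under the stated sampling and dimension conditions, LTSA locates every observation to accuracy $O(\tau+\sigma^2/\tau^3)$. After calibration on one patch, it preserves all distances above the patch scale to the same relative accuracy. No spectral assumption is needed.

## A Proofs

We use the following standard properties of a bounded Lipschitz domain.

- Any $x,x'\in\Omega$ are joined in $\Omega$ by a path of length at most $C|x-x'|$.
- For $x\in\Omega$ and $r\le1$, the set $\Omega\cap B(x,r)$ contains a ball of radius $cr$.
- The layer $\Gamma=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\le10\tau\}$ satisfies $|\Gamma\cap B(x,r)|\le C\tau r^{d-1}$.
- If $g\in C^1(\overline\Omega)$ has mean zero, then $|g|\le C\mathcal K|\nabla g|$, where $\mathcal Kg(x)=\int_\Omega|x-x'|^{1-d}g(x')\,dx'$.

The last follows from Sobolev's integral representation, since $\Omega$ is a finite union of domains star-shaped with respect to balls (Maz'ya, 2011, Section 1.1).

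By covering and packing, Condition 2.3 gives $n\tau^d\asymp k$. Hence, for $a_j\ge0$,

$$\frac1n\sum_ja_j\le C\int_\Omega\frac1k\sum_{|x_j-x|\le\tau}a_j\,dx.\tag{A.1}$$

If $B^+$ is the $K\tau$-neighborhood of $B$, then likewise

$$\int_{\Omega\cap B}(F^*)^2\le C\|F\|_{B^+}^2,\qquad F^*(x)\le C\tau^{-d/2}\|F\|_{B(x,K\tau)}.\tag{A.2}$$

For affine $\ell$, put $[\ell]_x=|\ell(x)|+\tau|\nabla\ell|$. If $I\subset P_i$ is spread, $|x-x_i|\le C\tau$ and $|t_j-x_j|\le c\tau$, then

$$\frac1k\sum_{j\in I}\ell(t_j)^2\asymp[\ell]_x^2.\tag{A.3}$$

Indeed, the definition of a spread set controls the gradient. It also forces $|I|\ge k/\Lambda$, which then controls the value.

### A.1 Proof of Lemma 3.1

Put $\theta=\tau+\sigma/\tau$, so that $\theta^2\le2\tau\eta$, and put $J_i=J(x_i)$. Taylor expansion along a short path gives, for $j\in P_i$,

$$y_j-f(x_i)=J_i(x_j-x_i)+O(\tau\theta).$$

After centering, $Y_i=J_iX_i+E_i$ with $\|E_i\|_2\le C\sqrt k\,\tau\theta$. The smallest singular value of $X_i$ is at least $c\sqrt k\,\tau$.

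Let $Q_i$ project onto the $d$ leading left singular vectors of $Y_i$. Since $J_iX_i$ has rank $d$, we have $\|(I-Q_i)Y_i\|_2\le\|E_i\|_2$. Therefore

$$\|(I-Q_i)J_i\|_2\le C\theta,\qquad|(I-Q_i)(y_j-f(x_i))|\le C\tau\theta.\tag{A.4}$$

In particular, $J_i^T$ is invertible on the range of $Q_i$. So the points $t_{ij}=x_i+J_i^TQ_i(y_j-f(x_i))$ are an invertible affine image of the principal component scores. Put $e_{ij}=t_{ij}-w_j$. Then

$$e_{ij}=\big[J_i^T(f(x_j)-f(x_i))-(x_j-x_i)\big]+(J_i-J_j)^T\varepsilon_j-J_i^T(I-Q_i)(y_j-f(x_i)).\tag{A.5}$$

The tensor $\partial_a\partial_bf\cdot\partial_cf$ is symmetric in $a,b$. By isometry it is antisymmetric in $b,c$, so it vanishes. Hence $J_i^T\nabla^2f(x)=(J_i-J(x))^T\nabla^2f(x)=O(\tau)$ along the path, and the bracket is $O(\tau^3)$. The second term is $O(\tau\sigma)$. The third is $O(\tau\theta^2)$ by (A.4), because $I-Q_i$ is a projector. All three are $O(\tau^2\eta)$. ∎

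Together with (A.3), the lemma yields

$$\|\widetilde\Pi_i-\Pi_i\|_2\le C\tau\eta,\qquad\max_{j\in P_i}|(\widetilde\Pi_iF_i)_j|\le C|F_i|.\tag{A.6}$$

### A.2 Proof of Lemma 3.2

Let $\ell_i$ be the least-squares affine fit of $u_j$ against $w_j$ on $P_i$. Let $\bar\ell_x$ be the average of $\ell_i$ over $i\in G(x)$. If $|x-x'|\le\tau/\Lambda$, $i\in G(x)$ and $i'\in G(x')$, then (A.3) on $P_i\cap P_{i'}$ gives

$$[\ell_i-\ell_{i'}]_x\le C\tau^2\big(|(Ru)_i|+|(Ru)_{i'}|\big).$$

Average over $i$ and $i'$, apply Cauchy–Schwarz, and chain along a path in $\Omega$ of length $O(\tau)$. Choose $K$ so that $B(x,K\tau)$ contains all patch centers used. This gives

$$[\bar\ell_x-\bar\ell_{x'}]_x\le C\tau^2H_u(x)\qquad(x,x'\in\Omega,\ |x-x'|\le7\tau).\tag{A.7}$$

Take a maximal $\tau$-separated set of points $b\in\Omega$. Take a smooth partition of unity $\chi_b$ on $\overline\Omega$, supported in the balls $B(b,2\tau)$, with $|\nabla^m\chi_b|\le C_m\tau^{-m}$. Set $U=\sum_b\chi_b\bar\ell_b$. This map is linear and reproduces affine functions.

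Differentiate $U-\bar\ell_x=\sum_b\chi_b(\bar\ell_b-\bar\ell_x)$ and use (A.7). This proves (3.1), and also $[T_x-\bar\ell_x]_x\le C\tau^2H_u(x)$.

Finally, $u_j-\bar\ell_{x_j}(w_j)$ is the average of $\tau^2(Ru)_{ij}$ over $i\in G(x_j)$. By Jensen's inequality, its squares sum over $x_j\in B(x,5\tau)$ to at most $\Lambda k\tau^4H_u(x)^2$. Replacing $\bar\ell_{x_j}$ by $T_x$ proves (3.2). ∎

From now on, $V$ denotes the interpolant of $v$. Put $\Delta=\widetilde R-R$ and $W_u=|U|+|\nabla U|+H_u$. Both $\Pi_i$ and $\widetilde\Pi_i$ fix constants. So (3.2) and (A.6) give, for $x\in\Omega$ with $|x-x_i|\le\tau$,

$$|(Ru)_i|\le CH_u(x),\qquad|(\Delta u)_i|\le C\eta W_u(x),\qquad\frac1k\sum_{|x_j-x|\le\tau}u_j^2\le CW_u(x)^2.\tag{A.8}$$

### A.3 A Consistency Lemma

Let $\mathbb E$ denote the average over $z$ in the unit ball. For a polynomial $q$, let $q^\circ$ be its component orthogonal to affine functions under $\mathbb E$.

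**Lemma A.1** *Assume Condition 2.4 with $\delta\le c$. Let $q$ be a monomial of degree two or three. Let $\psi:\mathbb R^d\to[-1,1]$ be $L$-Lipschitz, and let $N$ be the $10\tau$-neighborhood of its support. Put $\Psi_{ij}=\psi(x_i)\,q((w_j-x_i)/h(x_i))$. Then, for all $v$,*

$$\left|\langle\Psi,Rv\rangle-\frac12\int_\Omega\psi\,p\,\frac{h^2}{\tau^2}\,\mathbb E\big[q^\circ(z)\,z^T\nabla^2Vz\big]\right|\le C\int_{\Omega\cap N}(\delta+\tau L+1_\Gamma)H_v .$$

*If $q$ is cubic, the integral on the left vanishes by parity.*

*Proof.* Note that $h\asymp\tau$ and that $h$ is $C\tau$-Lipschitz. Since $(Rv)_i$ is orthogonal to affine functions of $w$, we may replace $q$ by $q^\circ$ in $\Psi$.

*Quadrature.* Let $S$ be as in Condition 2.4(2). Suppose that $\tau^m|\nabla^m\varphi|\le1$ for $0\le m\le d$ on the ball of radius $2\tau$ concentric with the ball defining $S$. Multiply $\varphi$ by a cutoff and write

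$$\varphi(x)=\int1_{\{x'<x\}}\,\partial_1\cdots\partial_d\varphi(x')\,dx',$$

where the inequality is coordinatewise. The mixed derivative has $L^1$ norm at most $C$. Condition 2.4(2) therefore gives

$$\Big|\sum_{x_j\in S}\varphi(x_j)-n\int_S\varphi p\Big|\le C\delta k.\tag{A.9}$$

Spherical shells of radius at most $\tau$ and width $O(\delta\tau)$ in the interior contain $O(\delta k)$ points. Hence, if $\operatorname{dist}(x_i,\partial\Omega)\ge3\tau$,

$$\frac1k\sum_{j\in P_i}\varphi(x_j)=\mathbb E\,\varphi(x_i+h(x_i)z)+O(\delta).\tag{A.10}$$

The same formula holds with $P_i$ replaced by $\{j:i\in P_j\}$, because $h$ varies by $O(\tau^2)$ across a patch.

*Decomposition.* Tile $\mathbb R^d$ by axis-parallel cubes of diameter $\tau$, with no sample point on a face. Let $\Omega'$ be the union of the cubes in $\Omega$ at distance at least $6\tau$ from $\partial\Omega$. By (A.1) and (A.8), patches with $x_i\notin\Omega'$ contribute $O(\int_{\Gamma\cap N}H_v)$.

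For the other patches, let $\ell_i$ be the affine fit of $v$ and write

$$\tau^2(Rv)_{ij}=b_j+(V-\ell_i)(w_j),\qquad b_j=v_j-V(w_j).$$

*The terms $b_j$.* Exchanging the sums, their contribution is $(n\tau^2)^{-1}\sum_jb_jc_j$, where

$$c_j=\frac1k\sum_{i:\ j\in P_i,\ x_i\in\Omega'}\psi(x_i)\,q^\circ\Big(\frac{w_j-x_i}{h(x_i)}\Big)=O(1).$$

If $\operatorname{dist}(x_j,\partial\Omega)>8\tau$, the restriction $x_i\in\Omega'$ is void. Replacing $\psi(x_i),h(x_i),w_j$ by $\psi(x_j),h(x_j),x_j$ costs $O(\delta+\tau L)$. The reversed form of (A.10), with $\mathbb Eq^\circ=0$, then gives $c_j=O(\delta+\tau L)$.

By Lemma 3.2, $k^{-1}\sum b_j^2\le C\tau^4H_v(x)^2$, where the sum is over the relevant $j$ with $|x_j-x|\le\tau$. So (A.1) bounds this contribution by the stated error.

*The terms $V-\ell_i$.* Let $|x-x_i|\le\tau$. By (3.2) and (A.3), $[\ell_i-T_x]_x\le C\tau^2H_v(x)$. Thus $\tau^{m-2}|\nabla^m(V-\ell_i)|\le C_mH_v(x)$ on $B(x_i,2\tau)$ for all $m\ge0$.

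Replace $w_j$ by $x_j$ and apply (A.10). Patch $i$ contributes $n^{-1}\psi(x_i)[\Theta(x_i,h(x_i))+O(\delta H_v(x))]$, where

$$\Theta(x,h)=\tau^{-2}\mathbb E[q^\circ(z)V(x+hz)]=\frac{h^2}{\tau^2}\int_0^1(1-t)\,\mathbb E\big[q^\circ(z)\,z^T\nabla^2V(x+thz)z\big]dt .$$

By (3.1), the $m$th derivatives of $\Theta$ are locally $O(\tau^{-m}H_v)$. On each cube $\square\subset\Omega'$, freeze $\psi$ and $h$, apply (A.9), and unfreeze them. The error is $O((\delta+\tau L)\int_\square H_v)$, and it is zero unless $\square$ meets the support of $\psi$. The sum over $i$ thereby becomes $\int_{\Omega'}\psi p\,\Theta(x,h(x))\,dx$.

For fixed $t$ and $z$, substitute $x'=x+th(x)z$. This is a bi-Lipschitz bijection of $\mathbb R^d$ with Jacobian $1+O(\tau)$. It maps $\Omega'$ onto a set between $\Omega\setminus\Gamma$ and $\Omega$, and it changes $\psi ph^2/\tau^2$ by $O(\tau+\tau L)$. Since $\int_0^1(1-t)\,dt=1/2$, the lemma follows. ∎

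### A.4 Proof of Theorem 3.3

*A Caccioppoli inequality.* Let $r\ge8\tau$, let $v$ be harmonic in $B(x_0,3r)$, and put $A_r=\{x\in\Omega:r/2<|x-x_0|<3r\}$. We claim that, for every affine $\ell$,

$$\|Rv\|^2_{B(x_0,r)}\le C\int_{A_r}H_v\Big(\frac{|V-\ell|}{r^2}+\frac{|\nabla(V-\ell)|}{r}+\frac\tau rH_v\Big).\tag{A.11}$$

Subtracting $\ell(w)$ from $v$, we may assume $\ell=0$. Take a cutoff $0\le\chi\le1$ that equals $1$ on $B(x_0,r)$, is supported in $B(x_0,2r)$, and satisfies $|\nabla^m\chi|\le Cr^{-m}$ for $m\le2$. For $v'_j=\chi(w_j)v_j$,

$$(Rv')_i=\chi(x_i)(Rv)_i+\tau^{-2}(I-\Pi_i)\big[(\chi(w_j)-\chi(x_i))v_j\big]_{j\in P_i}.$$

The last term vanishes unless $r-2\tau<|x_i-x_0|<2r+2\tau$. For $|x-x_i|\le\tau$, split $v$ into $T_x(w)$ and a remainder. By (3.2), the remainder contributes $O((\tau/r)H_v(x))$ to this term. The first part contributes $O(r^{-2}|V(x)|+r^{-1}|\nabla V(x)|)$, which bounds the Hessian of $(\chi-\chi(x_i))T_x$ near $x_i$. Now $\langle Rv,Rv'\rangle=0$, (A.8) and (A.1) give (A.11).

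In proving (3.3), it suffices to treat scales between a large multiple of $\tau$ and a small constant. Scales outside this range cost only a constant factor, and $Rv=0$ if $s>\operatorname{diam}\Omega$.

*Part 1.* There is a constant $M\ge3$ such that, for $r\le c$, some domain $A'$ with Poincaré constant at most $Cr$ satisfies

$$A_r\subset A'\subset\{x\in\Omega:r/M<|x-x_0|<Mr\}.$$

To construct it, flatten the boundary, if it is nearby, by a bi-Lipschitz shear. Enclose the image of $A_r$ in a cubical annulus about the image of $x_0$, with radii of order $r$, and intersect with the half-space. If the center is higher than the inner radius, halve that radius. For $d\ge2$ the result is a connected union of boundedly many boxes with sides of order $r$, linked by overlaps of volume of order $r^d$. Its preimage is $A'$.

Choose $\ell$ so that $V-\ell$ and its gradient have mean zero on $A'$. For $r\ge2MK\tau$, the Poincaré inequality, (3.1), (A.2) and (A.11) give

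$$\|Rv\|^2_{B(x_0,r/2M)}\le C\int_{A'}H_v^2\le C'\big(\|Rv\|^2_{B(x_0,2Mr)}-\|Rv\|^2_{B(x_0,r/2M)}\big).$$

So dividing the radius by $4M^2$ multiplies the energy by at most $C'/(C'+1)$. Iteration proves Part 1.

*Part 2.* By iteration, it suffices to find $\vartheta\in(0,1)$ and $\delta_0>0$ such that

$$\|Rv\|^2_{B(x_0,\vartheta s)}\le\vartheta^{\mu_0}\|Rv\|^2_{B(x_0,s)}\tag{A.12}$$

whenever $v$ is harmonic in $B(x_0,s)$ and $\max(\delta,s,\tau/s)\le\delta_0$.

Consider any sequence of such configurations with $\delta,s,\tau/s\to0$, normalized by $\|Rv\|^2_{B(x_0,s)}=s^d$. We pass to subsequences freely. The constants below do not depend on the sequence.

Put $\Omega_s=(\Omega-x_0)/s$, $V_s(\xi)=s^{-2}V(x_0+s\xi)$ and $B_t=B(0,t)$. Since $\partial\Omega$ is $C^1$, the indicators of $\Omega_s$ converge almost everywhere in $B_1$ to that of a set $\mathbb H$. This set is $\mathbb R^d$ or a half-space whose closure contains $0$.

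By (3.1) and (A.2), $\nabla^2V_s$ is bounded in $L^2(\Omega_s\cap B_{3/4})$. Between $\Omega_s\cap B_{1/4}$ and $\Omega_s\cap B_{3/4}$ lies a uniformly Lipschitz domain, namely a ball or a cylinder over the boundary graph. Subtract an affine function, and apply the Poincaré inequality and the $H^2$ extension theorem on that domain (Stein, 1970, Chapter VI). The extensions converge, weakly in $H^2(B_{1/4})$ and strongly in $H^1(B_{1/4})$, to some $V_\infty$ with $\|V_\infty\|_{H^2}\le C$.

Let $\varphi\in C_c^\infty(B_{1/4})$, and test harmonicity with $v'_j=s^2\varphi((w_j-x_0)/s)$. Up to $O_\varphi(\tau/s)$, the vector $(Rv')_i$ is the image under $I-\Pi_i$ of

$$\frac{h(x_i)^2}{2\tau^2}\,z_{ij}^T\,\nabla^2\varphi\Big(\frac{x_i-x_0}s\Big)z_{ij},\qquad z_{ij}=\frac{w_j-x_i}{h(x_i)}.$$

Apply Lemma A.1 to each monomial, with $L=O_\varphi(1/s)$. After division by $s^d$, the errors are $O_\varphi(\delta+\sqrt{\tau/s})$ by Cauchy–Schwarz. The weight $p\,h^4/\tau^4$ converges uniformly on $B(x_0,s)$ to a positive constant. Hence

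$$\int_{\mathbb H}\operatorname{Cov}\big(z^T\nabla^2V_\infty z,\ z^T\nabla^2\varphi\,z\big)=0\qquad\text{for all }\varphi\in C_c^\infty(B_{1/4}).$$

The covariance is a rotation-invariant, positive definite form on symmetric matrices. Thus $V_\infty$ solves a coercive constant-coefficient problem with natural boundary conditions on a flat boundary. Classical regularity (Agmon, 1965) gives

$$|\nabla^2V_\infty|\le C\quad\text{on }\mathbb H\cap B_{1/8}.$$

We recall the reason. Tangential difference quotients and coercivity bound all tangential derivatives of $\nabla^2V_\infty$ in $L^2$ on smaller balls. The function $V_\infty$ is biharmonic, which expresses its fourth normal derivative through those derivatives. Interpolation and Sobolev embedding then give the bound.

Let $e(t)=\limsup s^{-d}\|Rv\|^2_{B(x_0,ts)}$, so that $e(t)\le1$ for $t\le1$. Apply (A.11) with $r=ts$, taking for $\ell$ the rescaled affine Taylor polynomial of $V_\infty$ at $0$. Strong $H^1$ convergence and Cauchy–Schwarz give

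$$e(t)\le C\,e(4t)^{1/2}\,t^{d/2}\qquad(t\le1/32).$$

So a bound $e(t)\le Ct^\beta$ improves to $e(t)\le C't^{(\beta+d)/2}$. Starting from $\beta=0$, finitely many steps give $e(t)\le C_*t^\beta$ with $\beta>\mu_0$.

Fix $\vartheta$ with $C_*\vartheta^\beta<\vartheta^{\mu_0}$. If no $\delta_0$ worked, a sequence violating (A.12) would have $e(\vartheta)\ge\vartheta^{\mu_0}$ along every subsequence. This is a contradiction. ∎

### A.5 Proof of Theorem 3.4

Taking $v=u$ and using (A.2) proves the first assertion.

The map $F\mapsto\int_\Omega gF^*$ is a seminorm on fields. By the Hahn–Banach theorem, there is a field $\Phi$ such that

$$\langle\Phi,Rv\rangle=\langle Ru,Rv\rangle\ \text{ for all }v,\qquad|\langle\Phi,F\rangle|\le\int_\Omega gF^*\ \text{ for all }F.$$

Let $1_B$ restrict a field to the patches with $x_i\in B$. Taking $F=1_B\Phi$ and using (A.2), we get

$$\|\Phi\|_B\le C\|g\|_{L^2(\Omega\cap B^+)},\qquad\|\Phi\|_B\le C\tau^{-d/2}\int_{\Omega\cap B^+}g.\tag{A.13}$$

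Let $\mathcal P$ be the orthogonal projector onto the range of $R$, so that $Ru=\mathcal P\Phi$. If $F$ vanishes on $B(x,s)$, then $\mathcal PF=Rv$ with $v$ harmonic there. Hence (3.3) gives

$$\|1_{B(x,r)}\,\mathcal P\,1_{B(x,s)^c}\|\le C(r/s)^{\mu_0/2}\qquad(x\in\Omega,\ \tau\le r\le s).\tag{A.14}$$

Split $\Phi$ over $B(x,r)$ and the dyadic annuli around it. For $r\ge\tau$,

$$\|Ru\|_{B(x,r)}\le C\sum_{m\ge0}2^{-m\mu_0/2}(2^mr)^{\mu/2}\|g\|_\mu\le Cr^{\mu/2}\|g\|_\mu .$$

The Morrey bound follows from the first inequality in (A.2) for $r\ge\tau$, and from the second for $r<\tau$.

For the pointwise bound, partition space into cubes $\square$ of diameter $\tau$. Pick $b\in\square\cap\Omega$ in each cube that meets $\Omega$. Suppose that $s=|x-b|/2\ge K\tau$. The adjoint of (A.14) at $b$ gives

$$\|\mathcal P1_\square\Phi\|_{B(x,s)}\le C(\tau/s)^{\mu_0/2}\|\Phi\|_\square .$$

Since $1_\square\Phi$ vanishes on $B(x,s)$, we can apply (3.3) once more, now at $x$:

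$$\|\mathcal P1_\square\Phi\|_{B(x,K\tau)}\le C\Big(\frac\tau{\tau+|x-b|}\Big)^{\mu_0}\|\Phi\|_\square .$$

For $s<K\tau$ this holds because $\|\mathcal P\|\le1$. Sum over the cubes and use the second inequalities in (A.2) and (A.13). ∎

### A.6 Proof of Theorem 3.5

*Step 1: the gap and the angle.* For a polynomial $q$ of degree at most two, both $\|q(w)\|$ and $\|q(x)\|$ are comparable to the norm $|q|$ of its coefficients. For the lower bound, integrate $q(\xi)^2\le Ck^{-1}\sum_{j\in G(\xi)}q(w_j)^2+C\tau^2|q|^2$ over $\xi\in\Omega$, and likewise with $x_j$.

Decompose each $v$ as $\ell(w)+v^\circ$, where $V^\circ=V-\ell$ and its gradient have mean zero on $\Omega$. The kernel of $\mathcal K^2$ is at most a constant times that of $\mathcal K$. With $\mathcal S=I+\mathcal K$, we therefore have

$$|\nabla V^\circ|\le C\mathcal KH_v,\qquad|V^\circ|\le C\mathcal K^2H_v,\qquad W_{v^\circ}\le C\mathcal SH_v.\tag{A.15}$$

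The operator $\mathcal S$ is symmetric. By Minkowski's inequality, it is bounded in $L^\infty$ and in each Morrey norm, including $L^2$.

Thus (A.8) gives $\|v^\circ\|\le C\|Rv\|$ and $\|\Delta v\|\le C\eta(\|Rv\|+\|v\|)$. Absorbing the small term, we obtain

$$c\|v^\circ\|\le\|Rv\|\le C\big(\|\widetilde Rv\|+\eta\|v\|\big).\tag{A.16}$$

We also have $\|\widetilde R\ell(w)\|\le C\eta\|\ell(w)\|$. So the first $d+1$ eigenvalues of $\widetilde M/(k\tau^4)$ are $O(\eta^2)$. If $v$ is orthogonal to all $\ell(w)$, then $\|v\|\le\|v^\circ\|$. Hence (A.16) shows that the next eigenvalue is at least $c$. Testing with quadratics shows that it is at most $C$. Applied to the data $y_j=x_j$, this proves $\ell_{\min}\asymp k\tau^4$.

Now let $u=\ell(w)+u^\circ$ be a column of $Z$, with scaled eigenvalue $\lambda\le C\eta^2$. By (A.16), $\|u^\circ\|\le C\eta$. So $\ell$ has bounded coefficients, and $\|u-\ell(x)\|\le C\eta$. This proves (3.5).

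Collect the $d$ functions $\ell$ into an affine map of $\mathbb R^d$. The images of the $x_j$ under it have covariance $I+O(\eta)$. So this map has an inverse $A$ with bounded linear part.

*Step 2: the Morrey bound.* Test the eigenvalue equation with $v^\circ$. Since $Rv^\circ=Rv$,

$$\langle Ru,Rv\rangle=-\langle\Delta u,Rv\rangle-\langle\widetilde Ru,\Delta v^\circ\rangle+\lambda\langle u,v^\circ\rangle.\tag{A.17}$$

By (A.1) and (A.8), the first term is at most $C\eta\int W_uH_v$ in absolute value. By (A.15) and the symmetry of $\mathcal S$, the other two are at most

$$C\eta\int_\Omega(H_u+\eta W_u)W_{v^\circ}\le C\eta\int_\Omega\mathcal S(H_u+\eta W_u)\,H_v.\tag{A.18}$$

Theorem 3.4 therefore applies with $g=C\eta\,\mathcal SW_u$. Also $W_u\le C(1+\mathcal SH_u)$. Let $\mu$ be zero, or positive and below a decay exponent. Then $\|H_u\|_\mu\le C\eta(1+\|H_u\|_\mu)$. The norm is finite because $H_u$ is bounded, so we may absorb it.

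Define $\alpha$ by $\mu=d-2+2\alpha$. By (A.1), (A.2) and (A.8), $H_u(x)^2\le C\tau^{-d}\int_{\Omega\cap B(x,(K+1)\tau)}H_u^2$. We conclude that

$$\|H_u\|_\mu\le C\eta,\qquad\sup_\Omega(H_u+\eta W_u)\le C\eta\tau^{\alpha-1}.\tag{A.19}$$

For $d=1,3$ take $\mu=0$. For $d=2,4$ take $\mu>0$ from Theorem 3.3(1). Then $\alpha>-1$ when $d\le4$, and $\alpha>0$ when $d\le2$. In Part 3, Theorem 3.3(2) allows $\alpha$ arbitrarily close to $1$.

*Step 3: the interpolant.* By Cauchy–Schwarz, $\int_{\Omega\cap B(x,r)}H_u\le C\eta r^{d-1+\alpha}$. So the dyadic annulus of radius $r$ contributes at most $C\eta r^\alpha$ to $\mathcal KH_u(x)$. If $\alpha>0$, summation and (A.15) give

$$|U^\circ|+|\nabla U^\circ|\le C\eta.\tag{A.20}$$

If $-1<\alpha\le0$, then $d\ge2$. The kernel of $\mathcal K^2$ is then $O(|x-x'|^{\beta-d})$ for every $\beta<2$. Choosing $\beta>1-\alpha$ gives $|U^\circ|\le C\eta$. Using the supremum bound in (A.19) on $B(x,\tau)$, and dyadic annuli outside it, we also get $|\nabla U^\circ|\le C\eta/\tau$.

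*Step 4: individual entries.* Row $j$ of the eigenvalue equation reads

$$\sum_{i:\,j\in P_i}\big(u_j-(\widetilde\Pi_iS_i^Tu)_j\big)=k\tau^4\lambda u_j .$$

The sum has at least $k/\Lambda$ terms. Let $T=T_{x_j}$. By Lemma 3.1, $\widetilde\Pi_i$ fixes the vector $(T(t_{il}))_{l\in P_i}$. By (3.2), this vector differs from $S_i^Tu$ by at most $C\tau^2(H_u+\eta W_u)(x_j)$ in root mean square. So (A.6) and (A.19) give

$$(\widetilde\Pi_iS_i^Tu)_j=T(w_j)+O(\eta\tau^{1+\alpha}).$$

Average over $i$. The right side of the row equation contributes at most $C\tau^4\eta^2(|u_j-T(w_j)|+W_u(x_j))$, which can be absorbed. Hence $|u_j-T(w_j)|\le C\eta\tau^{1+\alpha}$, and

$$u_j=\ell(x_j)+U^\circ(x_j)+O\big(\eta\tau^{1+\alpha}+\sigma+\sigma|\nabla U^\circ(x_j)|\big).\tag{A.21}$$

Apply $A$. When $\alpha>-1$, Step 3 and $\sigma\le\eta\tau$ give (3.6). When $\alpha>0$, (A.20) shows that $U^\circ$ is $C\eta$-Lipschitz on $\Omega$, which gives (3.7). ∎

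### A.7 Proof of Theorem 3.6

Here $\eta\asymp\tau$. Put $\gamma=\delta+\sigma/\tau^2$, so that $\gamma\ge\tau$ and $\eta_2=\tau^{1-\nu}\gamma$.

*Local expansion.* Let $\operatorname{dist}(x_i,\partial\Omega)\ge3\tau$, $\xi_j=x_j-x_i$ and $\mathcal B=\nabla^2f(x_i)$. We claim that

$$e_{ij}=-\tfrac16\,\mathcal B[\xi_j,\cdot\,]^T\mathcal B[\xi_j,\xi_j]+O(\tau^3\gamma).\tag{A.22}$$

The bracket in (A.5) equals

$$\int_0^1(1-t)\,(J_i-J(x_i+t\xi_j))^T\,\nabla^2f(x_i+t\xi_j)[\xi_j,\xi_j]\,dt.$$

This is the cubic in (A.22) plus $O(\tau^4)$. The second term in (A.5) is $O(\tau\sigma)=O(\tau^3\gamma)$.

For the third term, the columns of $E_i$ are the centered versions of $\frac12\mathcal B[\xi_j,\xi_j]+O(\tau^3+\sigma)$. By (A.10), the first and third moments of the $\xi_j$ are $O(\delta\tau)$ and $O(\delta\tau^3)$. Therefore

$$k^{-1}Y_iY_i^T=J_i(k^{-1}X_iX_i^T)J_i^T+O(\tau^3\gamma)$$

in operator norm. The first matrix on the right has rank $d$, and its nonzero eigenvalues are at least $c\tau^2$. Multiplying by $I-Q_i$, as in Appendix A.1, gives $\|(I-Q_i)J_i\|_2\le C\tau\gamma$. With (A.4), this proves (A.22).

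*Cancellation.* Let $u=\ell(w)+u^\circ$ be a column of $Z$. By Lemma 3.1,

$$(\Delta\ell(w))_i=-\tau^{-2}(I-\widetilde\Pi_i)(\nabla\ell\cdot e_{ij})_{j\in P_i}.$$

Replacing $\widetilde\Pi_i$ by $\Pi_i$ costs $O(\tau^3)$, and $I-\Pi_i$ may then be dropped when pairing with $Rv$.

By (A.22), the field $\tau^{-3}\nabla\ell\cdot e_{ij}$ is a bounded combination of fields $\Psi$ from Lemma A.1, with cubic $q$ and $L\le C$. Here the coefficients are extended to bounded Lipschitz functions on $\mathbb R^d$. The remainder is $O(\gamma)$ in the interior and $O(1)$ within $3\tau$ of $\partial\Omega$. Hence

$$|\langle\Delta\ell(w),Rv\rangle|\le C\tau\int_\Omega(\gamma+1_\Gamma)H_v .$$

*Global estimate.* Take $\mu_0=d-\nu/2$ and $\alpha=1-\nu/2$. By (A.15) and (A.19), both $W_{u^\circ}$ and $H_u+\eta W_u$ are $O(\tau^{1-\nu/2})$. So the remaining terms of (A.17) are at most $C\tau^{2-\nu/2}\int H_v$. Theorem 3.4 now applies with

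$$g=C\tau^{1-\nu/2}\gamma+C\tau1_\Gamma .$$

Extend $g$ by zero outside $\Omega$. The kernel $(\tau+|x|)^{-\mu_0}$, truncated at $\operatorname{diam}\Omega$, has $L^1$ norm at most $C$. Dyadic summation gives $\int_\Gamma|x-x'|^{1-d}dx'\le C\tau\log(1/\tau)$ for all $x$. Since convolutions commute, the pointwise estimate in (3.4) yields

$$\sup_\Omega\mathcal KH_u\le C\tau^{-\nu/2}\big(\tau^{1-\nu/2}\gamma+\tau^2\log(1/\tau)\big)\le C\eta_2 .$$

Thus (A.20) holds with $\eta_2$ in place of $\eta$. The remainder in (A.21) is $O(\tau^{3-\nu}+\sigma)$, and (3.8) follows. ∎

### A.8 Proof of Corollary 3.7

Let $\kappa=\eta$ or $\eta_2$, as appropriate. In both cases $\tau^2\eta+\sigma\le C\kappa\tau$, and the pairwise bound shows that $\hat x_j-x_j$ is constant on $P_1$ up to $O(\kappa\tau)$.

By (A.4), the singular values of $J_1^T$ on the range of $Q_1$ are $1+O(\tau\eta)$. By Appendix A.1, the scores on $P_1$ therefore equal $O_1\hat x_j+b+O(\kappa\tau)$ for some orthogonal matrix $O_1$ and vector $b$.

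Regression on $z_j$ is equivalent to regression on $\hat x_j$. By (A.3), the latter has linear part $O_1+O(\kappa)$. So $O_1^T\check x_j$ is a translate of the image of $\hat x_j$ under a fixed matrix $I+O(\kappa)$. This preserves both bounds. ∎

### A.9 Proofs of Proposition 4.1 and Corollary 4.2

Intersections of a ball and a box form a class of finite VC dimension. We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). It gives, with probability at least $1-n^{-2}$ and for all $S$ in this class,

$$\big|\#\{j:x_j\in S\}-n\mathbb P(S)\big|\le C\big(\sqrt{n\mathbb P(S)\log n}+\log n\big).$$

We work on this event. It gives Condition 2.4(2) and the upper count in Condition 2.3(1).

Put $r_0=(k/n)^{1/d}$. For $x\in\Omega$, the ball $B(x,Cr_0)$ contains at least $k$ points, and $B(x,cr_0)$ contains fewer than $k$. The map $f$ is bi-Lipschitz and $\sigma/\tau$ is small. So, for large $C_0$, the patch $P_i$ lies in $B(x_i,\tau)$ and contains all points in $B(x_i,c_1\tau)$, for some $c_1>0$.

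Let $G(x)$ index the points in $B(x,c_1\tau/3)$. The intersection of this ball with $\Omega$ contains a ball of radius $c_2\tau$. For any hyperplane, the latter contains a ball of radius $c_2\tau/4$ at distance at least $c_2\tau/2$ from the hyperplane. That small ball holds at least $ck$ points. Thus $G(x)$ is spread.

If $|x-x'|\le c_1\tau/3$, $i\in G(x)$ and $i'\in G(x')$, then $G(x)\subset P_i\cap P_{i'}$. Also $G(x_i)\subset P_i$, and $j\in P_i$ for $i\in G(x_j)$. This proves Condition 2.3.

Extend $p$ to $\mathbb R^d$ with the same bounds. For large $C_0$ we have $h\le\tau/2$. Let $\operatorname{dist}(x_i,\partial\Omega)\ge\tau$. If the constant in $\delta$ is large, the ball about $x_i$ of radius $h(x_i)-\delta\tau/2$ has fewer than $k$ points, and the one of radius $h(x_i)+\delta\tau/2$ has more. Within distance $\tau$,

$$\big||y_j-y_i|-|x_j-x_i|\big|\le C(\tau^2+\sigma)<\delta\tau/4 .$$

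This proves Condition 2.4(1). ∎

Corollary 4.2 follows by substitution in Corollary 3.7, except for the closest pairs in Part 1. For those, a union bound gives $\min_{j\ne l}|x_j-x_l|\ge n^{-2/d-\nu/2}$ with probability tending to one. By (3.7), the relative error is then at most $C\tau(1+\tau^{1+\alpha}n^{2/d+\nu/2})$. Take $\alpha$ close to $1$. ∎

### A.10 Proof of Proposition 4.3

*The design.* Put $a=\tau/(7\sqrt d)$. Fill $(0,1)$ with points $t_1=a<t_2<\cdots$ whose gaps repeat the pattern $2a,3a,4a$. Give each point the triple consisting of itself and its two nearest neighbors. Take the $d$-fold product of this design and of these triples. Let $G(x)$ consist of one coordinatewise nearest index. The overlaps in Condition 2.3 are then products of sets with at least two points, so that condition holds.

Let $f$ be the product of a planar curve in the first variable and the identity in the others.

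- If $\sigma\le\tau^2$, take the unit circle and no errors. Put $\phi_0=a$.
- If $\sigma>\tau^2$, take a line. Displace each point lying between gaps $4a$ and $2a$ by $\sigma$ in the normal direction of the plane. Put $\phi_0=\sigma/a$.

In both cases $\phi_0$ is small and $\phi_0^2/a\asymp\eta$. In the second case we also displace $t_1$, so that the pattern is periodic. Each patch covariance is block diagonal, and its smallest eigenvalue is the minor one of the planar block. So the local coordinates are the first planar principal component and the other $d-1$ true coordinates.

*One triple.* Write its successive chords as complex numbers $p_1=b_1e^{-i\phi/2}$ and $p_2=b_2e^{i\phi/2}$. The principal axis has angle

$$\omega=\tfrac12\arg(p_1^2+p_1p_2+p_2^2)=\tfrac12\chi\phi+O(\phi^3),\qquad\chi=\frac{b_2^2-b_1^2}{b_1^2+b_1b_2+b_2^2}.$$

The projected gaps therefore satisfy

$$\log\frac{b_2\cos(\phi/2-\omega)}{b_1\cos(\phi/2+\omega)}=\log\frac{b_2}{b_1}+\tfrac12\chi\phi^2+O(\phi^4).$$

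Let $\zeta$ be an increasing sequence whose successive increments have exactly these ratios. Then $\mathbf 1$, $\zeta$ and the other $d-1$ coordinates are null vectors of $\widetilde M$. By the gap proved in Appendix A.6, they span its null space.

*Accumulation.* Over one period, the increments of $\zeta$ are multiplied by $e^\rho$, where $\rho=\frac12\sum\chi\phi^2+O(\phi_0^4)$. Up to $O(\phi_0^2)$, the three values of $\chi$ are $5/19$, $7/37$ and $-3/7$. To leading order, the three angles have sizes $(5,7,6)\phi_0/2$ on the circle and $(2,1,3)\phi_0/4$ on the line. Since

$$\frac{125}{19}+\frac{343}{37}-\frac{108}7>0,\qquad\frac{20}{19}+\frac7{37}-\frac{27}7<0,$$

the number $\beta=\rho/(9a)$ satisfies $|\beta|\asymp\eta$ in both cases.

After an affine normalization, $\zeta$ is bounded, and on every third index

$$\zeta_j=\frac{e^{\beta t_j}-1}{\beta}=t_j+\frac\beta2t_j^2+O(\beta^2).$$

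So its root-mean-square distance from the affine functions is at least $c\eta$. This proves the angle bound.

The spaces $\mathcal R(X)$ and $\mathcal R(Z)$ have equal dimension. Hence some unit vector of $\mathcal R(X)$ is also at distance at least $c\eta$ from $\mathcal R(Z)$. Since the covariance of the $x_j$ is at least $cI$, every affine image of the output has root-mean-square error at least $c\eta$. Its maximum error is no smaller. ∎
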